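\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thom}{\textbf{Theorem}}
\newtheorem{lema}{\textbf{Lemma}}
\newtheorem{coro}{\textbf{Corollary}}
\newtheorem{asp}{\textbf{Assumption}}
\newtheorem{rek}{\textbf{Remark}}
\newtheorem{pbm}{\textbf{Problem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{^\mathsf{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Guarding a Subspace with Two Defenders Is Undecidable for a Dense Set of Norms in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the subspace guarding game of Yan, Shi and Zhong, in which two identical defenders protect a half-space of $\R^n$ from a slower attacker, when speed is measured by a general norm common to the three players. For the Euclidean norm, the barrier consists of at most three pieces of quadrics. We prove that for every rational speed ratio in $(0,1)$ and every $n\ge16$, every norm is a limit of rational polyhedral norms for which the game is undecidable. With such a norm and suitable initial positions of the defenders fixed, no algorithm can tell from the attacker's rational initial position whether it wins. For the same norms, computing the value to a prescribed number of bits is NP-hard. Two defenders are necessary for this, since with one defender the game in any polyhedral norm reduces to linear programming. The proof realizes the safe set of a switched linear system as a section of the barrier. It also gives dense sets of norms whose barriers have no closed form, for $n\ge10$, and, for sufficiently large $n$, a single barrier in which every planar compact convex set occurs as an affine section. No obstacles or state-dependent dynamics are used.
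\end{abstract}

\section{Introduction}
Reach-avoid differential games ask whether a team of defenders can keep an attacker out of a target. They go back to Isaacs \cite{Isaacs} and are now a standard model for safety and area protection. Their central object is the barrier, which separates the initial states won by one side from those won by the other. The barrier can be approximated by solving a Hamilton--Jacobi--Isaacs equation on a grid \cite{Mitchell}, but only when the state has few coordinates. Much of the field therefore seeks exact barriers for games with few players, and then combines them to treat large teams \cite{Chen,YanMatching}.

For players with simple motion, this program has been very successful. Yan, Shi and Zhong \cite{Yan} solved the game in which two faster defenders guard a half-space of $\R^n$, for every $n$. They used the attack subspace (AS), the set of points that the attacker can reach first, and found a barrier made of at most three pieces of quadrics. Later works treated heterogeneous defenders with capture radii \cite{YanMatching}, convex targets \cite{Lee}, arbitrary planar targets \cite{Dorothy} and sampled controls \cite{Ivanov}. Zhao and Ji \cite{Zhao} give a general form of the outcome: for any number of defenders no slower than the attacker, in any dimension, the game is decided by a static intersection problem.

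All these results measure speed by the Euclidean norm. Vehicles with several bounded actuators have other velocity sets, typically polytopes, and it is natural to ask whether exact solvability comes from simple motion or from the round ball. Some evidence points to the former. The parallel pursuit strategy \cite{Petrosjan,Pshenichnyi} works in any norm, and it solves the half-space game with one defender, as recalled in Theorem~\ref{thm:one}. Planar fixed-time games with polygonal velocity sets admit exact constructions even for certain nonconvex terminal sets \cite{Kamneva}. The geometric method can fail among obstacles \cite{Huang}, but the failure of one method leaves room for another.

Undecidability rules out every method, and it is known for models that have a place to store a program. The program may sit in dynamics that vary from region to region \cite{Asarin}, in the functions that specify the players' motions \cite{Ibragimov}, or in the indivisible moves of a turn-based game \cite{LeRoux,Niskanen}. The game of \cite{Yan} has none of these features. Its target is a half-space, its three players move independently in continuous time, and their velocity sets are multiples of one symmetric convex body. In particular, a player can split, mix and reorder its moves freely.

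The main contributions are as follows. Each holds for every rational speed ratio in $(0,1)$, for a set of rational polyhedral norms that is dense among all norms, and for suitable fixed initial positions of the two defenders. First, the safe set of any rational switched linear system on $\R^r$, as defined in \eqref{eq:safe}, is a section of the barrier when $n\ge2r+4$ (Theorem~\ref{thm:two}). Second, for $n\ge16$ the game of kind is undecidable, and computing the value to a prescribed number of bits is NP-hard (Theorem~\ref{thm:undec}). Third, in sufficiently high dimension a single barrier contains all compact convex sets of a given dimension as sections (Theorem~\ref{thm:univ}), and for $n\ge10$ the barrier need not have any closed form (Corollary~\ref{cor:closed}). Thus an arbitrarily small change of the Euclidean norm turns the explicitly solved game of \cite{Yan} into one that no algorithm solves exactly. The norms are specially constructed and have flat faces, and nothing is claimed about typical norms.

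Section~\ref{sec:problem} states the problems. Section~\ref{sec:aux} analyzes a fixed-time game that simulates a switched system, and Section~\ref{sec:barrier} embeds it in the guarding game. Section~\ref{sec:undec} derives undecidability and universality, Section~\ref{sec:example} gives a ten-dimensional example, and Section~\ref{sec:concl} concludes.

\section{Problem Description}\label{sec:problem}
Let $\|\cdot\|$ be a norm on $\R^n$ with unit ball $K$. In the terminology of \cite{Yan}, the target hyperplane, target subspace and play subspace are
\[
\mathcal T=\{\bm x\mid x_n=0\},\qquad \Omega_{\rm tar}=\{\bm x\mid x_n\le0\},\qquad \Omega_{\rm play}=\{\bm x\mid x_n>0\}.
\]
We call $x_n$ the height of $\bm x$. Two defenders $P_{D_1},P_{D_2}$ and an attacker $P_A$ move according to
\begin{equation}\label{eq:dyn}
\dot{\bm x}_{D_i}=\bm d_i\quad(i=1,2),\qquad \dot{\bm x}_A=\alpha\bm a,\qquad \bm d_1(t),\bm d_2(t),\bm a(t)\in K,
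\end{equation}
with measurable controls and initial positions $\bm x_{D_i}^0,\bm x_A^0$. The capture time $t_c\in[0,\infty]$ is the first time at which $\bm x_A$ coincides with some $\bm x_{D_i}$.

\subsection{Information Structure, Strategy and Payoff}
As in \cite{Yan}, the defenders use a non-anticipative strategy. This is a map $\pi$ from attacker controls to pairs of defender controls such that, for every $t$, inputs that agree almost everywhere on $[0,t]$ have outputs that agree almost everywhere on $[0,t]$. We let the motion continue across $\mathcal T$ and define the value as the lowest height that the attacker can attain by the time it is captured:
\begin{equation}\label{eq:value}
V=\sup_\pi\ \inf_{\bm a(\cdot)}\ \inf_{0\le t\le t_c}x_{A,n}(t).
\end{equation}
For fixed initial positions of the defenders, the defender winning subspace (DWS), the barrier and the attacker winning subspace (AWS) are
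\[
\mathcal W_D=\{\bm x_A^0\in\Omega_{\rm play}\mid V>0\},\quad
\mathcal B=\{\bm x_A^0\in\Omega_{\rm play}\mid V=0\},\quad
\mathcal W_A=\{\bm x_A^0\in\Omega_{\rm play}\mid V<0\}.
\]
For the Euclidean norm, $V$ is the least height in the closure of the AS \cite{Zhao}, so these are the sets computed in \cite{Yan}.

\begin{rek}\rm
The headings in \cite{Yan} have norm exactly one. The strategies in the proofs of Theorems~\ref{thm:one} and~\ref{thm:two} use only such headings, so all our theorems also hold under that convention.
\end{rek}

\subsection{Assumptions and Notations}
\begin{asp}\label{asp:start}\rm
The three initial positions are distinct, and $\bm x_A^0\in\Omega_{\rm play}$. The defenders may start on either side of $\mathcal T$.
\end{asp}
\begin{asp}\label{asp:ratio}\rm
The speed ratio $\alpha$ is rational and $0<\alpha<1$.
\end{asp}

The usual $p$-norm is written $|\cdot|_p$. A linear functional is identified with its coefficient vector, and $\bm e_n$ is the functional $\bm x\mapsto x_n$. Sums of sets are Minkowski sums, $\R_+=[0,\infty)$, and $\dist$ is the Euclidean distance. A norm is \emph{rational polyhedral} if $K$ is a polytope with rational vertices. A set of norms is \emph{dense} if their unit balls approximate the unit ball of every norm on $\R^n$ in the Hausdorff distance.

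A \emph{switched system} on $\R^r$ is a pair $(\mathcal M,f)$, where $\mathcal M$ is a finite set of rational $r\times r$ matrices and $f\in\Q^r\setminus\{0\}$. Its \emph{safe set} is
\begin{equation}\label{eq:safe}
S=\{\xi\in[-1,1]^r\mid f\tr M_N\cdots M_1\xi\le0\ \text{ for all }N\ge0\text{ and }M_1,\dots,M_N\in\mathcal M\}.
\end{equation}
This set is unchanged if the matrices are multiplied by a positive number or the identity is added to $\mathcal M$. We therefore always normalize so that $\mathcal M$ contains the identity and $|M\xi|_\infty\le|\xi|_\infty$ for all $M\in\mathcal M$ and all $\xi$. Then $S$ is compact and convex, $0\in S$, and $MS\subset S$ for $M\in\mathcal M$.

\subsection{Problems}
We ask for general norms the two questions that \cite{Yan} answers for the Euclidean norm.
\begin{pbm}[Game of kind]\rm
Can $\mathcal B$ be written in closed form? Failing that, can an algorithm decide whether a given rational point belongs to $\mathcal W_A$?
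\end{pbm}
\begin{pbm}[Game of degree]\rm
Can $V$ be computed in time polynomial in the size of the initial data and the number of bits required?
\end{pbm}

\section{Simplification to a Fixed-Time Game}\label{sec:aux}
Fix a switched system $(\mathcal M,f)$ on $\R^r$. In this section we simulate it by a game of duration one in which the three players have different velocity sets.

Write $y=(X,Y,w)\in\R^r\times\R^r\times\R$ and $Q=\{y\mid|y|_\infty\le2\}$. The following table defines finitely many \emph{modes} $k$. Each has a rate $\gamma_k$ and a polytope $P_k\subset Q$ containing $0$.
\[
\begin{array}{c|c|l}
\text{mode }k&\gamma_k&\text{condition defining $P_k$ in $Q$}\\\hline
\mathsf R_M\ (M\in\mathcal M)&2&|Y+MX/2|_\infty\le w\\
\mathsf L_M\ (M\in\mathcal M)&-1&|X+MY/2|_\infty\le-w\\
\mathsf C_X&0&X=0\\
\mathsf C_0&0&w=0\\
\mathsf C_Y&1&Y=0\\
\mathsf C_1&1&w=0\\
\mathsf F&1&f\tr X\ge0
\end{array}
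\]
Put $P=\sum_kP_k$ and $P_{-k}=\sum_{k'\ne k}P_{k'}\subset P$. With $m=2r+2$, define three rational polytopes in $\R^m$, each containing $0$:
\begin{equation}\label{eq:U}
\begin{aligned}
U_0&=\conv\textstyle\bigcup_k\big(\{\gamma_k\}\times P_{-k}\big),\\
U_1&=\{(e,p+y)\mid 0\le e\le3,\ p\in P,\ |y|_\infty\le2e\},\\
U_2&=[-3,0]\times(P+Q).
\end{aligned}
\end{equation}
In the \emph{fixed-time game}, the position $z_i=(\rho_i,y_i)\in\R^m$ of defender $i$ relative to the attacker obeys
\begin{equation}\label{eq:aux}
\dot z_i=u_i-u_0,\qquad u_j(t)\in U_j,\qquad z_1(0)=z_2(0)=z^0(\xi):=(1,(\xi,0,0)).
\end{equation}
The attacker controls $u_0$ and wants both $z_1(1)$ and $z_2(1)$ to be nonzero.

The idea is as follows. In mode $k$, the attacker can cancel every summand of $P$ except $P_k$. To escape defender 2 it needs a mean rate above one, while any excess over one gives defender 1 free corrections through $e$. The rates are thus subject to a budget. Let $\tau=1-t$. When the remaining budget is $0$, the attacker can afford to freeze $X$ until the end, and when it is $\tau$, it can afford to freeze $Y$. By swinging between these two levels, it forces defender 1 to move a vector back and forth between $X$ and $Y$. Each transfer applies a matrix of the attacker's choice, and $w$ records any deviation.

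\begin{lema}[Attack from an unsafe vector]\label{lem:attack}\rm
There is $c_1>0$, depending only on $(\mathcal M,f)$, with the following property. Let $\xi\in[-1,1]^r$ and $M_1,\dots,M_N\in\mathcal M$ satisfy $\mu=f\tr M_N\cdots M_1\xi>0$. Then the attacker can guarantee
\[
|z_i(1)|_\infty\ge c_14^{-N}\mu,\qquad i=1,2,
\]
against all measurable $u_1,u_2$. Its control is piecewise constant and uses only the values of $z_1$ at finitely many predetermined times.
\end{lema}
\emph{Proof:} By appending at most two identity matrices, we may assume that $N$ is even and positive.

Suppose that a linear functional $\varphi$ of $y$ is nonnegative on $P_k$. We say that the attacker \emph{holds $\varphi$ in mode $k$} if it uses the constant control $(\gamma_k,p^*)$, where $p^*$ minimizes $\varphi$ on $P_{-k}$. Since $P=P_k+P_{-k}$, we have $\varphi\ge\varphi(p^*)$ on $P$. Hence, if $e(t)$ is the first coordinate of $u_1(t)$,
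\begin{equation}\label{eq:hold}
\frac{d}{dt}\varphi(y_1(t))\ge-2|\varphi|_1e(t).
\end{equation}

Put $q_N=2^Nf$, $q_{j-1}=M_j\tr q_j/2$ and $\beta=2^N|f|_1$. Then $|q_j|_1\le\beta$ for all $j$, and $q_0\tr\xi=\mu$. For $1\le j\le N$ define
\[
\varphi_j(y)=\begin{cases}
q_{j-1}\tr X+q_j\tr Y+\beta w=q_j\tr(Y+M_jX/2)+\beta w,&j\text{ odd},\\
q_{j-1}\tr Y+q_j\tr X-\beta w=q_j\tr(X+M_jY/2)-\beta w,&j\text{ even},
\end{cases}
\]
and let $\varphi_{N+1}(y)=q_N\tr X$. The functional $\varphi_j$ is nonnegative on the polytope of $\mathsf R_{M_j}$ for odd $j\le N$, on that of $\mathsf L_{M_j}$ for even $j$, and on that of $\mathsf F$ for $j=N+1$. The terms containing $q_j$ cancel in the difference of $\varphi_j$ and $\varphi_{j+1}$, so
\begin{equation}\label{eq:split}
\varphi_j-\varphi_{j+1}=\psi_j+\psi_j',\qquad 1\le j\le N.
\end{equation}
Here $\psi_j'$ depends only on $w$, while $\psi_j$ depends only on $X$ for odd $j$ and only on $Y$ for even $j$. All these functionals have $1$-norm at most $3\beta$.

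Let $t_j=1-2^{-j}$ and $\theta=\mu/(2N+1)$. The attacker uses the following plan.
\begin{itemize}
\item On $[t_{j-1},t_j)$, for $j=1,\dots,N$, it holds $\varphi_j$ in mode $\mathsf R_{M_j}$ if $j$ is odd and in mode $\mathsf L_{M_j}$ if $j$ is even.
\item At time $t_j$, it checks whether $\psi_j$ or $\psi_j'$ is at least $\theta$ at $y_1(t_j)$. If so, it abandons the remaining stages and holds that functional until time $1$. For odd $j$ it holds $\psi_j$ in mode $\mathsf C_X$ or $\psi_j'$ in mode $\mathsf C_0$. For even $j$ it uses $\mathsf C_Y$ or $\mathsf C_1$, respectively.
\item If no check succeeds, it holds $\varphi_{N+1}$ in mode $\mathsf F$ on $[t_N,1]$.
\end{itemize}

Let $\gamma(t)$ be the rate in use. By induction, $1-\int_0^{t_j}\gamma\,dt$ equals $0$ for odd $j$ and $2^{-j}$ for even $j$. The last mode has rate $0$ in the first case and $1$ in the second. Thus $\int_0^1\gamma\,dt=1$ in every case, and
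\[
\rho_1(1)=\int_0^1e\,dt,\qquad\rho_2(1)\le0.
\]
Let $\varphi$ be the last functional held. We claim that
\begin{equation}\label{eq:last}
\varphi(y_1(1))\ge\theta-6\beta\rho_1(1).
\end{equation}
If a check succeeded, this follows directly from \eqref{eq:hold}. Otherwise, we start from $\varphi_1(y_1(0))=\mu$ and, by \eqref{eq:split}, lose at most $2\theta$ at each of the $N$ changes of functional. Since $\mu-2N\theta=\theta$, \eqref{eq:hold} again gives \eqref{eq:last}. As $\varphi(y_1)\le3\beta|y_1|_\infty$, we obtain $|z_1(1)|_\infty\ge\theta/(9\beta)$.

It remains to make $\rho_2(1)$ strictly negative. Let $\Delta$ be the diameter of $U_0$ in $|\cdot|_\infty$, and put $\delta=\theta/(9\beta(1+\Delta))$. Since $\mu\le|f|_1$, we have $\delta<2^{-N}$. Modify the plan by using $u_0=(2,0)\in U_0$ on $[1-\delta,1]$, which comes after all the checks. For any given functions $u_1,u_2$, this moves $z_1(1)$ by at most $\Delta\delta$ and lowers $\rho_2(1)$ by at least $\delta$. Hence $|z_i(1)|_\infty\ge\delta$ for both $i$. Finally, $2N+1\le2^{N+1}$ gives $\delta\ge4^{-N}\mu/(18|f|_1(1+\Delta))$.\qed

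\begin{rek}\rm
Splitting a functional as in \eqref{eq:split} was suggested by the splitting of beliefs in games with incomplete information \cite{CardAsym}. No result of that theory is used.
\end{rek}

The defenders must withstand every attacker, including one that overspends its budget and recovers it later. To describe the states that they can maintain, define four compact convex subsets of $Q$:
\[
\begin{aligned}
G_1&=\{(\xi,0,0)\mid\xi\in S\},&\qquad G_2&=\{(X,0,w)\mid|X|_\infty\le-2w\le2\},\\
G_0&=\{(0,\xi,0)\mid\xi\in S\},& G_{-1}&=\{(0,Y,w)\mid|Y|_\infty\le2w\le2\}.
\end{aligned}
\]
For $g\in G_j$, let $\hat g=(1,j,g)$, viewed as a value of $(\tau,\rho,y)$, and let $\hat G_j$ be the set of these points. For each nonempty $I\subset\{1,2\}$, define a closed cone $W_I$ of tuples $(\tau,(z_i)_{i\in I})$ by
\begin{equation}\label{eq:W}
\begin{aligned}
W_{\{1\}}&=\R_+\hat G_{-1},\\
W_{\{2\}}&=\{(\tau,z_2)\mid\rho_2=2\tau,\ |y_2|_\infty\le\tau\},\\
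W_{\{1,2\}}&=\Big\{(\tau,z_1,z_2)\Bigm|(\tau,z_1)\in\textstyle\bigcup_{j=-1}^{1}(\R_+\hat G_j+\R_+\hat G_{j+1}),\ \rho_2=\rho_1,\ |y_2|_\infty\le\tau\Big\}.
\end{aligned}
\end{equation}
The set $I$ lists the defenders that are still needed. On $W_I$ we have $|z_i|_\infty\le2\tau$ for $i\in I$. If $\xi\in S$, then $(1,z^0(\xi),z^0(\xi))\in W_{\{1,2\}}$.

\begin{lema}[Defense of the safe cones]\label{lem:defense}\rm
Let $(\tau,(z_i)_{i\in I})\in W_I$ with $\tau>0$, and let $u_0=(\gamma_k,p)$ with $p\in P_{-k}$. There are a nonempty $I'\subset I$ and controls $u_i\in U_i$, $i\in I'$, such that
\[
\big(\tau-s,(z_i+s(u_i-u_0))_{i\in I'}\big)\in W_{I'}\quad\text{for all sufficiently small }s\ge0.
\]
\end{lema}
\emph{Proof:} Write $\gamma=\gamma_k$. We first establish two facts about $g\in G_j$.
\begin{itemize}
\item[(i)] If $j=\gamma$, then $v:=-g$ belongs to $P_k$.
\item[(ii)] If $j\in\{0,1\}$ and $j\ne\gamma$, put $\sigma=|j-\gamma|$ and $j'=j+\operatorname{sign}(j-\gamma)$. Then $v:=\sigma g'-(\sigma+1)g$ belongs to $P_k$ for some $g'\in G_{j'}$.
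\end{itemize}
They are verified by the following table, in which $\xi\in S$.
\[
\begin{array}{c|c|c|c|c}
k&j&g&g'&v\\\hline
\mathsf R_M&2&(X,0,w)&&(-X,0,-w)\\
\mathsf R_M&1&(\xi,0,0)&(0,M\xi,0)&(-2\xi,M\xi,0)\\
\mathsf R_M&0&(0,\xi,0)&(0,2\xi,1)&(0,\xi,2)\\
\mathsf C_X,\mathsf C_0&0&(0,\xi,0)&&(0,-\xi,0)\\
\mathsf C_X&1&(\xi,0,0)&(2\xi,0,-1)&(0,0,-1)\\
\mathsf C_0&1&(\xi,0,0)&0&(-2\xi,0,0)\\
\mathsf F&1&(\xi,0,0)&&(-\xi,0,0)\\
\mathsf F&0&(0,\xi,0)&0&(0,-2\xi,0)
\end{array}
\]
The second row uses $MS\subset S$, and the seventh uses $f\tr\xi\le0$ on $S$. The modes $\mathsf L_M,\mathsf C_Y,\mathsf C_1$ follow from $\mathsf R_M,\mathsf C_X,\mathsf C_0$ by the symmetry $(X,Y,w)\mapsto(Y,X,-w)$, $j\mapsto1-j$, $\gamma\mapsto1-\gamma$. Since $\sigma j'-(\sigma+1)j=-\gamma$, we have
\begin{equation}\label{eq:transfer}
(-1,-\gamma,v)=-\hat g\ \text{ in (i)},\qquad(-1,-\gamma,v)=\sigma\hat g'-(\sigma+1)\hat g\ \text{ in (ii)}.
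\end{equation}

Case 1: $1\in I$ and $(\tau,z_1)=\tau\hat g$ with $g\in G_{-1}$. Take $I'=\{1\}$ and $u_1=(1+\gamma,p-g)$. This belongs to $U_1$ by (i) if $\gamma=-1$, and because $|g|_\infty\le2\le2(1+\gamma)$ otherwise. The new state is $(\tau-s)\hat g$.

Case 2: $2\in I$ and $\rho_2=2\tau$. Take $I'=\{2\}$ and $u_2=(\gamma-2,p-y_2/\tau)\in U_2$. Then $(\tau,z_2)$ is multiplied by $1-s/\tau$.

Case 3: Neither case applies. Then $I=\{1,2\}$, and $(\tau,z_1)$ lies in neither $\R_+\hat G_{-1}$ nor $\R_+\hat G_2$. Write it as a combination, with positive coefficients, of one point or of two points taken from consecutive sets $\hat G_j$. Let $\hat g\in\hat G_j$ be the point in this combination whose index is nearest to $\gamma$. Either $j=\gamma$, or (ii) applies and the other point, if present, has index $j'$. With $v$ from (i) or (ii), take $I'=I$ and
\[
u_1=(0,p+v)\in U_1,\qquad u_2=(0,p-y_2/\tau)\in U_2.
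\]
The velocity of $(\tau,z_1)$ is \eqref{eq:transfer}. It decreases the positive coefficient of $\hat g$ and, in (ii), adds a point of the convex cone $\R_+\hat G_{j'}$. So $(\tau,z_1)$ stays in the union in \eqref{eq:W} for a short time. The relations $\rho_2=\rho_1$ and $|y_2|_\infty\le\tau$ are also preserved.\qed

\section{Barrier and Winning Subspaces}\label{sec:barrier}
We now return to the guarding game \eqref{eq:dyn}.

\subsection{Preliminaries}
The first lemma turns short responses to finitely many headings into a strategy against all controls. It is the extremal aiming argument of Krasovskii and Subbotin \cite{KS}.

\begin{lema}[Extremal aiming]\label{lem:aim}\rm
Let $K$ be a polytope, and let $\mathcal E\subset\R^{3n}$ be a closed set of states $(\bm x_{D_1},\bm x_{D_2},\bm x_A)$. Suppose that for every $\omega\in\mathcal E$ and every vertex $\bm a$ of $K$ there are $\bm d_1,\bm d_2\in K$ such that $\omega+s(\bm d_1,\bm d_2,\alpha\bm a)\in\mathcal E$ for all small $s\ge0$. Then, from any initial state in $\mathcal E$ and for any $\delta>0$, the defenders can keep the state within distance $\delta$ of $\mathcal E$ for all time.
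\end{lema}
\emph{Proof:} Let $C$ bound the Euclidean speed of the state. Use sampling intervals of lengths $\delta/(2Cj)$, $j=1,2,\dots$, which cover $[0,\infty)$. At the start of an interval, let $\omega$ be a nearest point of $\mathcal E$ to the state, and write the state as $\omega+\nu$ with $\nu=(\nu_1,\nu_2,\nu_A)$. On this interval $P_{D_i}$ uses a vertex $\bm d_i^*$ of $K$ that minimizes $\nu_i\tr\bm d_i$.

Since $\omega$ is nearest, each direction supplied by the hypothesis has a nonpositive inner product with $\nu$. Hence $\nu\tr(\bm d_1^*,\bm d_2^*,\alpha\bm a)\le0$ for every vertex $\bm a$, and so for every $\bm a\in K$. During the $j$th interval, the squared distance to $\omega$ therefore stays below $|\nu|_2^2+\delta^2/(4j^2)$. The claim follows from $\sum_j1/(4j^2)<1$.\qed

The next lemma finds, near any unit ball, three exposed points at which copies of $U_0,U_1,U_2$ can be attached. Given points $\bm b_0,\bm b_1,\bm b_2$ with $b_{0,n}<0$, define the linear maps
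\begin{equation}\label{eq:L}
\kappa(\bm v)=v_n/b_{0,n},\qquad L_i\bm v=\alpha\bm v+\kappa(\bm v)(\bm b_i-\alpha\bm b_0),\quad i=1,2.
\end{equation}

\begin{lema}[Three exposed directions]\label{lem:frame}\rm
Let $n\ge2$ and $0<\alpha<1$. The unit ball of any norm on $\R^n$ can be approximated arbitrarily well by a polytope $K_0=\conv(\Gamma\cup\{\pm\bm b_0,\pm\bm b_1,\pm\bm b_2\})$ with the following properties.
\begin{itemize}
\item[(a)] The set $\Gamma=-\Gamma$ is finite, all the listed points are rational and distinct, and $b_{0,n}<0$.
\item[(b)] There are a rational subspace $Z\subset\mathcal T$ of dimension $n-2$ and linear functionals $\ell_0,\ell_1,\ell_2$ vanishing on $Z$, such that $\ell_j(\bm b_j)=1$ and $\ell_j<1$ at all the other listed points.
\item[(c)] $L_i\bm v$ lies in the interior of $K_0$ for $i=1,2$ and all $\bm v\in\Gamma\cup\{\pm\bm b_1,\pm\bm b_2\}$.
\end{itemize}
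\end{lema}
\emph{Proof:} See the Appendix.\qed

\subsection{One Defender Versus One Attacker}
With one defender, the AS gives the value in every norm, even if it is not convex. This is a consequence of the classical parallel pursuit strategy \cite{Petrosjan,Pshenichnyi}. We include the proof for comparison and because the strategy is needed below.

\begin{thom}[Value for one defender]\label{thm:one}\rm
Suppose that $0<\alpha<1$ and that there is only one defender, with $\bm x_D^0\ne\bm x_A^0$. For every norm,
\begin{equation}\label{eq:one}
V=\min\{x_n\mid\|\bm x-\bm x_A^0\|\le\alpha\|\bm x-\bm x_D^0\|\},
\end{equation}
and the defender can capture the attacker by time $\|\bm x_A^0-\bm x_D^0\|/(1-\alpha)$. If $K$ is a polytope, \eqref{eq:one} is solved by one linear program for each facet of $K$.
\end{thom}
\emph{Proof:} Let $\mathcal R$ be the compact set in \eqref{eq:one}. Suppose that the attacker runs straight to $\bm x\in\mathcal R$, arriving at time $T=\|\bm x-\bm x_A^0\|/\alpha$. Capture at $t<T$ would give $\|\bm x-\bm x_D^0\|\le t+\alpha(T-t)<T$, contrary to $\bm x\in\mathcal R$. Thus $V\le x_n$.

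Conversely, put $\bm y=\bm x_A^0-\bm x_D^0$. For $\bm a\in K$, let $\lambda(\bm a)$ be the unique positive root of $\|\alpha\bm a+\lambda\bm y\|=1$. It is continuous in $\bm a$ and at least $(1-\alpha)/\|\bm y\|$. The control $\bm d=\alpha\bm a+\lambda(\bm a)\bm y$ gives $\bm x_A-\bm x_D=(1-\int_0^t\lambda\,ds)\bm y$, which proves the bound on the capture time. The point $\bm p(\bm a)=\bm x_A^0+\alpha\bm a/\lambda(\bm a)$ satisfies $\|\bm p(\bm a)-\bm x_D^0\|=1/\lambda(\bm a)$, so it belongs to $\mathcal R$. Until capture,
\[
\bm x_A(t)=\Big(1-\int_0^t\lambda\,ds\Big)\bm x_A^0+\int_0^t\lambda\,\bm p(\bm a)\,ds\in\conv\mathcal R.
\]
The height is linear, so \eqref{eq:one} follows. Finally, if $\|\bm x\|=\max_j\bm c_j\tr\bm x$, then $\mathcal R$ is the union over $j$ of the polytopes $\{\bm x\mid\bm c_i\tr(\bm x-\bm x_A^0)\le\alpha\bm c_j\tr(\bm x-\bm x_D^0)\text{ for all }i\}$.\qed

\subsection{Two Defenders Versus One Attacker}
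\begin{thom}[Safe sets are sections of the barrier]\label{thm:two}\rm
Let Assumption~\ref{asp:ratio} hold, let $(\mathcal M,f)$ be a normalized switched system on $\R^r$ with safe set $S$, and let $n\ge2r+4$. For a dense set of rational polyhedral norms on $\R^n$, there are rational points $\bm x_{D_1}^0,\bm x_{D_2}^0$, an injective rational affine map $\iota:\R^r\to\Omega_{\rm play}$ and a constant $c>0$ with the following properties. For $\xi\in[-1,1]^r$ and $\bm x_A^0=\iota(\xi)$, Assumption~\ref{asp:start} holds, and:
\begin{itemize}
\item[(a)] if $\xi\in S$, then $V=0$;
\item[(b)] if $\mu=f\tr M_N\cdots M_1\xi>0$ with $M_1,\dots,M_N\in\mathcal M$, then $V\le-c\,4^{-N}\mu$.
\end{itemize}
In particular, $\iota(\xi)\in\mathcal B$ for $\xi\in S$, and $\iota(\xi)\in\mathcal W_A$ for $\xi\in[-1,1]^r\setminus S$.
\end{thom}
\emph{Proof:} Take $K_0$ from Lemma~\ref{lem:frame}, close to a prescribed unit ball. Since $m=2r+2\le n-2$, there is an injective rational linear map $J:\R^m\to Z$. Put
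\begin{equation}\label{eq:K}
F_0=\bm b_0+\alpha^{-1}JU_0,\qquad F_i=\bm b_i+JU_i\ \ (i=1,2),\qquad K=\conv(\Gamma\cup\pm F_0\cup\pm F_1\cup\pm F_2).
\end{equation}
This is a symmetric rational polytope containing $K_0$. We multiply $J$ by a small positive rational number. Then $K$ is as close to $K_0$ as desired, and by Lemma~\ref{lem:frame}(c),
\begin{equation}\label{eq:room}
L_i\bm v-\kappa(\bm v)J\zeta\in K\qquad\text{for }i=1,2,\quad\bm v\in\Gamma\cup\pm F_1\cup\pm F_2,\quad|\zeta|_\infty\le2.
\end{equation}
By Lemma~\ref{lem:frame}(b), $\ell_j\le1$ on $K$, with equality exactly on $F_j$. We use the norm with unit ball $K$ and the initial positions
\[
\bm x_{D_i}^0=-\bm b_i,\qquad\iota(\xi)=-\alpha\bm b_0-Jz^0(\xi).
\]
The attacker starts at height $h=-\alpha b_{0,n}>0$, and $\ell_i(\bm x_A^0-\bm x_{D_i}^0)=1-\alpha\ell_i(\bm b_0)>0$. So Assumption~\ref{asp:start} holds.

\emph{Upper bounds on $V$.} Suppose that on $[0,1]$ the attacker uses headings $\bm a=\bm b_0+\alpha^{-1}Ju_0\in F_0$. Its height is then $(1-t)h$. For arbitrary defender controls, put $\eta_i(t)=\int_0^t(1-\ell_i(\bm d_i))\,ds\ge0$. Then
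\begin{equation}\label{eq:gap}
\|\bm x_A(t)-\bm x_{D_i}(t)\|\ge\ell_i(\bm x_A(t)-\bm x_{D_i}(t))=(1-t)(1-\alpha\ell_i(\bm b_0))+\eta_i(t).
\end{equation}
There is thus no capture before time $1$, and $V\le0$ for every $\xi$.

There is a constant $C$ such that $\dist(\bm v,F_i)\le C(1-\ell_i(\bm v))$ for all $\bm v\in K$. Indeed, this holds at the finitely many vertices for large $C$, the left side is convex, and the right side is affine. Define $u_i(t)\in U_i$ by letting $\bm b_i+Ju_i(t)$ be the nearest point of $F_i$ to $\bm d_i(t)$, and let $z_i$ solve \eqref{eq:aux}. Integrating and using \eqref{eq:gap} at $t=1$, we get
\[
|\bm x_{D_i}(1)-\bm x_A(1)-Jz_i(1)|_2\le C\eta_i(1)\le C\|\bm x_{D_i}(1)-\bm x_A(1)\|.
\]
Since $J$ is injective, it follows that $\|\bm x_{D_i}(1)-\bm x_A(1)\|\ge c_2|z_i(1)|_\infty$ for a constant $c_2>0$.

In case (b), the attacker chooses $u_0$ by Lemma~\ref{lem:attack}. Against any non-anticipative $\pi$, this defines a control one interval at a time, because $z_1$ at a switching time depends only on earlier controls. At time $1$ the attacker is on $\mathcal T$, and its distance in $\|\cdot\|$ from each defender is at least $\varepsilon=c_1c_24^{-N}\mu$. It continues with heading $\bm b_0$ for a time $\varepsilon/2$, and is not captured because $1+\alpha<2$. Hence $V\le-h\varepsilon/2$, which proves (b).

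\emph{Lower bound on $V$.} For nonempty $I\subset\{1,2\}$, let $\mathcal E_I$ be the set of states for which some $(\tau,(z_i)_{i\in I})\in W_I$ satisfies
\begin{equation}\label{eq:E}
x_{A,n}\ge h\tau,\qquad\bm x_{D_i}-\bm x_A=\tau(\alpha\bm b_0-\bm b_i)+Jz_i\quad(i\in I).
\end{equation}
Applying $\ell_i$ shows that $\tau$, and hence $z_i$, is determined linearly by the state. So $\mathcal E_I$ is closed. Let $\mathcal C$ be the set of states with $\bm x_A=\bm x_{D_i}$ for some $i$, and put $\mathcal E=\mathcal C\cup\bigcup_I\mathcal E_I$. If $\xi\in S$, the initial state belongs to $\mathcal E_{\{1,2\}}$, with $\tau=1$.

We check the hypothesis of Lemma~\ref{lem:aim}. At a state in $\mathcal C$, take $\bm d_1=\bm d_2=\alpha\bm a$. At a state in $\mathcal E_I\setminus\mathcal C$ we have $\tau>0$, since $|z_i|_\infty\le2\tau$. There are three cases for the vertex $\bm a$. A defender whose heading is not specified may use any heading.

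Case 1: $\bm a\in F_0$. Then $\bm a$ is a vertex of $F_0$, so $\alpha\bm a=\alpha\bm b_0+Ju_0$ with $u_0\in\{\gamma_k\}\times P_{-k}$ for some $k$. Take $I'$ and $u_i$ from Lemma~\ref{lem:defense}, and put $\bm d_i=\bm b_i+Ju_i$ for $i\in I'$. The equalities in \eqref{eq:E} continue to hold with $\dot\tau=-1$ and $\dot z_i=u_i-u_0$, and the height decreases at rate $h$. The state stays in $\mathcal E_{I'}$ for a short time.

Case 2: $\bm a\in-F_0$. Take $\bm d_i=\alpha\bm a$. The relative positions are unchanged and the height increases.

Case 3: $\bm a\in\Gamma\cup\pm F_1\cup\pm F_2$. For $i\in I$, take $\bm d_i=L_i\bm a-\kappa(\bm a)Jz_i/\tau$, which lies in $K$ by \eqref{eq:room}. By \eqref{eq:L},
\[
\bm d_i-\alpha\bm a=-\frac{\kappa(\bm a)}{\tau}(\bm x_{D_i}-\bm x_A).
\]
After a short time $s$, the tuple $(\tau,(z_i)_{i\in I})$ has been multiplied by $1-s\kappa(\bm a)/\tau>0$, so it remains in the cone $W_I$. The height and $h\tau$ have both changed by $-sh\kappa(\bm a)$. Hence the state stays in $\mathcal E_I$.

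Now let $\xi\in S$ and $\delta>0$. The defenders use Lemma~\ref{lem:aim} until one of them is within Euclidean distance $2\delta$ of the attacker. Before that time, the distance from the state to $\mathcal C$ exceeds $\delta$. The state is therefore within $\delta$ of some $\mathcal E_I$, and $x_{A,n}\ge-\delta$. If that time comes, the nearby defender switches to parallel pursuit and captures the attacker within a further time $O(\delta)$, by Theorem~\ref{thm:one}. Thus $V\ge-O(\delta)$ for every $\delta>0$. Together with $V\le0$, this proves (a).\qed

\begin{rek}[Ties]\rm
A closed set that satisfies the inequality for $\nu$ in the proof of Lemma~\ref{lem:aim} is a discriminating domain. When the defenders' velocity set is convex, as in \eqref{eq:dyn}, some non-anticipative strategy keeps the state exactly in such a set \cite{CardTarget}. So for $\xi\in S$ the defenders can prevent the attacker from touching $\mathcal T$ strictly before capture.
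\end{rek}

\begin{rek}[Capture radius and larger teams]\rm
The last assertion of Theorem~\ref{thm:two} also holds with a Euclidean capture radius $l>0$. Put $\bm n_i=\ell_i/|\ell_i|_2$, start $P_{D_i}$ at $-\bm b_i-l\bm n_i$, and apply the proof to the points $\bm x_{D_i}+l\bm n_i$. The lower bound is unaffected. For the upper bounds, $\bm v=\bm x_A-\bm x_{D_i}-l\bm n_i$ satisfies $\bm n_i\tr\bm v\ge0$ on $[0,1]$ by \eqref{eq:gap}. Hence $|\bm x_A-\bm x_{D_i}|_2^2\ge l^2+|\bm v|_2^2$, and a lower bound on $|\bm v|_2$ still keeps the attacker clear. Likewise, further defenders placed too far away to arrive before time $2$ affect only the constant $c$.
\end{rek}

\section{Undecidability and Universality}\label{sec:undec}
We now choose the switched system. The first choice rests on the standard reduction to the modified Post correspondence problem \cite[Sec.~8.5]{HU}, in the following form. For every Turing machine, there are finitely many pairs of words $(\mathsf u_\sigma,\mathsf v_\sigma)$ and a polynomial-time map from inputs to initial pairs $(\mathsf u_0,\mathsf v_0)$, such that an input is accepted if and only if
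\begin{equation}\label{eq:pcp}
\mathsf u_0\mathsf u_{\sigma_1}\cdots\mathsf u_{\sigma_N}=\mathsf v_0\mathsf v_{\sigma_1}\cdots\mathsf v_{\sigma_N}\quad\text{for some }\sigma_1,\dots,\sigma_N.
\end{equation}
A solution spells out an accepting computation, and $N$ can be taken polynomial in the lengths of the input and of that computation. The construction assigns pairs to each transition separately, and applies unchanged to nondeterministic machines. Encoding \eqref{eq:pcp} by matrices is also standard. It goes back to Paterson, Claus, and Blondel and Canterini \cite{Blondel}; see \cite{Rote} for the history and for versions with fixed matrices.

\begin{thom}[Undecidability and hardness]\label{thm:undec}\rm
Let Assumption~\ref{asp:ratio} hold and let $n\ge16$. For a dense set of rational polyhedral norms on $\R^n$, there are rational initial positions of the two defenders such that the following hold.
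\begin{itemize}
\item[(a)] (Game of kind). No algorithm decides, given a rational $\bm x_A^0$, whether $\bm x_A^0\in\mathcal W_A$. The same is true for $\mathcal B$.
\item[(b)] (Game of degree). Given a rational $\bm x_A^0$ and an integer $k$ in unary, it is NP-hard to compute $V$ with error at most $2^{-k}$. If all three initial positions are part of the input, it is NP-hard to decide the sign of $V$ under the promise $|V|\ge2^{-k}$.
\end{itemize}
\end{thom}
\emph{Proof:} Fix a nondeterministic machine that accepts $0\mathsf x$ exactly when $\mathsf x$ encodes a halting program, and accepts $1\mathsf x$ exactly when $\mathsf x$ encodes a satisfiable Boolean formula. In the second case, let it have an accepting computation of polynomial length. Take the associated pairs of words.

Identify the letters with the nonzero digits in some base, so that different words represent different integers. Appending a pair $(\mathsf u_\sigma,\mathsf v_\sigma)$ to two words transforms their values $(s,t)$ by an integer affine map. It therefore transforms
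\[
\Psi(s,t)=(1,s,t,s^2,st,t^2)\tr
\]
by an integer $6\times6$ matrix $A_\sigma$. For $f=(1,0,0,-1,2,-1)\tr$ we have $f\tr\Psi(s,t)=1-(s-t)^2$. This equals $1$ if the words agree and is nonpositive otherwise.

Let $\mathcal M$ consist of the identity and the matrices $A_\sigma/c_0$, where $c_0$ is an integer large enough to normalize the system. Apply Theorem~\ref{thm:two} with $r=6$. Given an input of the machine, let $\Psi_0$ be the vector of its initial pair, and put $\bm x_A^0=\iota(\Psi_0/|\Psi_0|_\infty)$. This point is computable in polynomial time. If the input is not accepted, then $V=0$. If \eqref{eq:pcp} has a solution of length $N$, then
\begin{equation}\label{eq:margin}
V\le-c\,(4c_0)^{-N}/|\Psi_0|_\infty.
\end{equation}
The inputs $0\mathsf x$ reduce the halting problem to membership in $\mathcal W_A$, and its complement to membership in $\mathcal B$. This proves (a).

For the inputs $1\mathsf x$, \eqref{eq:margin} gives an integer $k$, a fixed polynomial in the length of $\mathsf x$, such that $V\le-2^{2-k}$ for satisfiable formulas and $V=0$ for the others. An error of $2^{-k}$ separates these cases. Finally, raising all three players by $2^{-k}$ increases $V$ by $2^{-k}$. The two cases then have values of opposite signs and of modulus at least $2^{-k}$. This proves (b).\qed

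The second choice shows which shapes the barrier can contain. Say that $C\subset[-1,1]^k$ \emph{occurs in} $\mathcal B$ if $C=\{x\in[-1,1]^k\mid\jmath(x)\in\mathcal B\}$ for some injective affine map $\jmath:\R^k\to\Omega_{\rm play}$.

\begin{thom}[Universal barriers]\label{thm:univ}\rm
Let Assumption~\ref{asp:ratio} hold and let $k\ge1$. In each part below, for all sufficiently large $n$, there is a dense set of rational polyhedral norms on $\R^n$ for which the conclusion holds with suitable fixed rational initial positions of the defenders.
\begin{itemize}
\item[(a)] Given a recursively enumerable set $E\subset\Z^k\times\Z$, the set $\{x\in[-1,1]^k\mid a\tr x\le b\text{ for all }(a,b)\in E\}$ occurs in $\mathcal B$. The required dimension depends on $E$.
\item[(b)] Every compact convex subset of $[-1,1]^k$ occurs in the same barrier $\mathcal B$. The required dimension depends only on $k$.
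\end{itemize}
\end{thom}
\emph{Proof:} Part a: By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}, there is an integer polynomial $H$ such that $(a,b)\in E$ if and only if $H(a,b,u)=0$ for some integer vector $u$. For $x\in[-1,1]^k$, consider the polynomial
\[
p_x(a,b,u)=a\tr x-b-(|a|_2^2+b^2)H(a,b,u)^2.
\]
At an integer point with $H\ne0$ it is nonpositive, because $a\tr x-b\le|a|_1+|b|\le|a|_2^2+b^2$. Hence $x$ belongs to the set in (a) if and only if $p_x\le0$ at all integer points.

Let $\R^r$ be the space of coefficient vectors of polynomials in $(a,b,u)$ of degree at most $2\deg H+2$. Let $f$ be evaluation at the origin, and let $\mathcal M$ consist of the shifts of one variable by $\pm1$, normalized as in Section~\ref{sec:problem}. The safe set consists of the polynomials with coefficients in $[-1,1]$ that are nonpositive at all integer points. For a small rational $\varepsilon>0$, the injective affine map $x\mapsto\varepsilon p_x$ sends $[-1,1]^k$ into $[-1,1]^r$. Composing it with the map $\iota$ of Theorem~\ref{thm:two} proves (a).

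Part b: We use an effective version of a universal convex set, an object due to Grz\k{a}\'slewicz \cite{Grz}. Let $(a_j,b_j)$, $j\ge1$, be a computable enumeration of $\Z^k\times\Z$. For every $j$, and every finite sum $q=\sum_{i\ge1}q_i3^{-i}$ with digits $q_i\in\{0,2\}$ and $q_j=2$, impose on $(t,s,x)\in[-1,1]^{k+2}$ the inequality
\begin{equation}\label{eq:univ}
a_j\tr x-b_j\le9^j(|a_j|_1+|b_j|)(s-2qt+q^2).
\end{equation}
After clearing denominators, part (a) applies to the resulting set $C^*$.

Let $C\subset[-1,1]^k$ be compact and convex. Put $t_j=2$ if $a_j\tr x\le b_j$ holds on $C$, and $t_j=0$ otherwise. Fix $t=\sum_jt_j3^{-j}$ and $s=t^2$, so that the last factor in \eqref{eq:univ} is $(t-q)^2$. If $t_j=2$, then $q$ can approach $t$, and the inequalities with index $j$ are together equivalent to $a_j\tr x\le b_j$. If $t_j=0$, then $|t-q|\ge3^{-j}$, and they hold on the whole cube. Since $C$ is the intersection of the rational half-spaces containing it, $C=\{x\mid(t,t^2,x)\in C^*\}$. Hence $C$ occurs in the barrier constructed for $C^*$.\qed

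\section{Ten-Dimensional Illustrative Example}\label{sec:example}
A closed form can be excluded with a much smaller system. Take $r=3$ and identify $\xi$ with the polynomial $p(t)=\xi_1+\xi_2t+\xi_3t^2$. Let $f=(1,0,0)\tr$, and let $\mathcal M$ consist of the identity and the two matrices
\[
\frac1{27}\begin{bmatrix}9&0&0\\0&3&0\\0&0&1\end{bmatrix},\qquad
\frac1{27}\begin{bmatrix}9&6&4\\0&3&4\\0&0&1\end{bmatrix}.
\]
They send $p(t)$ to $\frac13p(t/3)$ and $\frac13p((t+2)/3)$. The numbers $f\tr M_N\cdots M_1\xi$ are thus positive multiples of the values of $p$ at the left endpoints of the intervals in the construction of the middle-thirds Cantor set $\mathfrak C$. These endpoints are dense in $\mathfrak C$. Hence $S$ consists of the quadratics with coefficients in $[-1,1]$ that are nonpositive on $\mathfrak C$.

Apply Theorem~\ref{thm:two} with any $n\ge10$. For $(s,\delta)\in[0,1]^2$, let $\xi(s,\delta)$ be the coefficient vector of $(\delta-(t-s)^2)/2$, which lies in $[-1,1]^3$. On this two-parameter family of initial positions,
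\begin{equation}\label{eq:cantor}
\iota(\xi(s,\delta))\in\mathcal B\iff\delta\le\dist(s,\mathfrak C)^2,
\end{equation}
and the attacker wins from all the other positions of the family.

Say that a set has a \emph{closed form} if it is defined by a finite formula built from real constants, polynomials, $\exp$, analytic functions restricted to compact boxes, inequalities, Boolean operations, and quantifiers over real variables. This allows logarithms, roots, case distinctions, and any finite nesting of finite-dimensional minimizations and maximizations. It covers the barrier of \cite{Yan}, and every condition obtained by intersecting attack subspaces in a polyhedral norm.

\begin{coro}[No closed form]\label{cor:closed}\rm
Let Assumption~\ref{asp:ratio} hold and let $n\ge10$. For a dense set of rational polyhedral norms on $\R^n$ and suitable rational initial positions of the two defenders, neither $\mathcal B$ nor $\mathcal W_A$ has a closed form.
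\end{coro}
\emph{Proof:} By \eqref{eq:cantor}, $\mathfrak C$ is the set of $s\in[0,1]$ such that $\iota(\xi(s,\delta))\notin\mathcal B$, or equivalently $\iota(\xi(s,\delta))\in\mathcal W_A$, for all $\delta\in(0,1]$. A closed form for either set would give one for $\mathfrak C$. But every subset of $\R$ with a closed form is a finite union of points and intervals, by the o-minimality theorem of van den Dries and Miller \cite{DM}.\qed

\section{Conclusion}\label{sec:concl}
The exact solvability of the two-defender subspace guarding game does not follow from simple motion, a flat target and a speed advantage. In dimension at least $16$, and for every rational speed ratio in $(0,1)$, norms with an undecidable game of kind lie arbitrarily close to every norm, including the Euclidean one. With one defender the game has the explicit solution \eqref{eq:one} in every norm, so the difficulty arises from cooperation, and already from a coalition of two.

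The undecidable distinction is between a strict win of the attacker and a position on the barrier. It does not exclude numerical approximation of the value, although Theorem~\ref{thm:undec}(b) limits its efficiency unless $\mathrm P=\mathrm{NP}$. The dimensions $10$ and $16$ are not claimed to be optimal. We do not know whether the game is decidable for all rational polyhedral norms on $\R^3$, or for all strictly convex semialgebraic norms with rational coefficients.

\appendix[Proof of Lemma~\ref{lem:frame}]
Approximate the given unit ball by a symmetric, smooth and strictly convex body $B$, with norm $\|\cdot\|_B$. Every nonzero linear functional has a unique maximizer on $B$, and non-proportional functionals have non-proportional maximizers.

\emph{Step 1: a map that preserves length in only one direction.} Consider
\[
\mathcal Y=\{\bm y\in\R^n\mid\|\alpha\bm v-v_n\bm y\|_B\le1\text{ for all }\bm v\in B\}.
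\]
This set is compact and convex, and $0$ is an interior point because $\alpha<1$. A convex body is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique \cite[Th.~18.8]{Rock}. As $\mathcal Y$ is bounded and $n\ge2$, there is such a point $\bm y$ whose outer normal $\ell$ is not a multiple of $\bm e_n$. Note that $\ell(\bm y)>0$. Normalize so that $\max_B\ell=1$, and let $\bm b$ be the maximizer.

The map $L\bm v=\alpha\bm v-v_n\bm y$ has operator norm one, since $\bm y$ is on the boundary of $\mathcal Y$. Suppose that $\|\bm v\|_B=\|L\bm v\|_B=1$. Then $v_n\ne0$, and we may assume $v_n<0$. Let $\ell'$ satisfy $\ell'(L\bm v)=\max_B\ell'=1$. For every $\bm y'\in\mathcal Y$,
\[
\ell'(\alpha\bm v-v_n\bm y')\le1=\ell'(\alpha\bm v-v_n\bm y),
\]
so $\ell'$ is an outer normal of $\mathcal Y$ at $\bm y$. Hence $\ell'=\ell$ and $L\bm v=\bm b$. Moreover, $\bm v$ is the unique maximizer on $B$ of
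\[
\ell_0:=\ell\circ L=\alpha\ell-\ell(\bm y)\bm e_n.
\]
Call it $\bm b_0$. We have shown that $b_{0,n}<0$, that $L\bm b_0=\bm b$, and that $\|L\bm v\|_B<\|\bm v\|_B$ unless $\bm v$ is a multiple of $\bm b_0$. The relation $L\bm b_0=\bm b$ shows that $L$ is the map \eqref{eq:L} with $\bm b$ in place of $\bm b_i$. Since $\ell_0$ and $\ell$ are not proportional, $\bm b\ne\pm\bm b_0$, and so $\|L\bm b\|_B<1$.

\emph{Step 2: the three points.} Choose $R$ close to $1$ with $\|L\bm b\|_B<R<1$. Every point of $L(RB\cup\{\pm\bm b\})$ other than $\pm R\bm b$ is interior to $RB$. Thus this compact set lies in the interior of $\conv(RB\cup\{\pm\bm b\})$.

Put $\ell_1=\ell$ and $\ell_2=\ell+\delta\bm e_n$ with $\delta>0$, and let $\bm b_1=\bm b$ and $\bm b_2$ be their maximizers on $B$. The functionals $\ell_0,\ell_1,\ell_2$ are pairwise non-proportional. So the six points $\pm\bm b_j$ are distinct, and $\ell_j$ is strictly smaller than $\ell_j(\bm b_j)$ on $RB$ and at the other five points. We have $L_1=L$, while $\bm b_2\to\bm b$ and $L_2\to L$ as $\delta\to0$. For small $\delta$, property (c) therefore holds with $RB$ in place of $\Gamma$.

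\emph{Step 3: rational data.} The conditions obtained in Step 2 are strict inequalities on compact sets and inclusions of compact sets in the interior of a convex body. They survive small perturbations. Replace each $\bm b_j$ by a nearby rational point, and $RB$ by a finite symmetric set $\Gamma\subset\Q^n$ close to it in the Hausdorff distance. Replace $\ell$ by a nearby rational functional, and let each $\ell_j$ remain the same linear combination of $\ell$ and $\bm e_n$. Finally, divide $\ell_j$ by $\ell_j(\bm b_j)$ and put $Z=\ker\ell\cap\mathcal T$. Properties (a)--(c) hold, and $K_0$ is as close to the given unit ball as desired.\qed

\begin{thebibliography}{99}
\bibitem{Isaacs} R.~Isaacs, \emph{Differential Games}. New York: Wiley, 1965.
\bibitem{Mitchell} I.~M. Mitchell, A.~M. Bayen, and C.~J. Tomlin, ``A time-dependent Hamilton--Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~7, pp. 947--957, 2005.
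\bibitem{Chen} M.~Chen, Z.~Zhou, and C.~J. Tomlin, ``Multiplayer reach-avoid games via pairwise outcomes,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~3, pp. 1451--1457, 2017.
\bibitem{YanMatching} R.~Yan, X.~Duan, Z.~Shi, Y.~Zhong, and F.~Bullo, ``Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games,'' arXiv:1909.11881.
\bibitem{Yan} R.~Yan, Z.~Shi, and Y.~Zhong, ``Guarding a subspace in high-dimensional space with two defenders and one attacker,'' arXiv:1904.01113.
\bibitem{Lee} Y.~Lee and E.~Bakolas, ``Guarding a target set from a single attacker in the Euclidean space,'' arXiv:2109.07075.
\bibitem{Dorothy} M.~Dorothy, D.~Maity, D.~Shishika, and A.~Von Moll, ``One Apollonius circle is enough for many pursuit-evasion games,'' arXiv:2111.09205.
\bibitem{Ivanov} S.~Ivanov and E.~Koshkin, ``Discrete-time optimal pursuit in reach-avoid games,'' arXiv:2612.07371.
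\bibitem{Zhao} T.~Zhao and Z.~Ji, ``Helly numbers of reach-avoid games,'' arXiv:2612.25999.
\bibitem{Petrosjan} L.~A. Petrosjan, \emph{Differential Games of Pursuit}. World Scientific, 1993.
\bibitem{Pshenichnyi} B.~N. Pshenichnyi, ``Simple pursuit by several objects,'' \emph{Cybernetics}, vol.~12, no.~3, pp. 484--485, 1976.
\bibitem{Kamneva} L.~V. Kamneva and V.~S. Patsko, ``Construction of the solvability set in differential games with simple motions and nonconvex terminal set,'' \emph{Trudy Inst. Mat. Mekh. UrO RAN}, vol.~23, no.~1, pp. 143--157, 2017.
\bibitem{Huang} W.~Huang, L.~Liang, N.~Xu, and F.~Deng, ``Dominance regions of pursuit-evasion games in non-anticipative information patterns,'' arXiv:2502.02932.
\bibitem{Asarin} E.~Asarin, O.~Maler, and A.~Pnueli, ``Reachability analysis of dynamical systems having piecewise-constant derivatives,'' \emph{Theoret. Comput. Sci.}, vol.~138, pp. 35--65, 1995.
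\bibitem{Ibragimov} G.~Ibragimov, B.~Khoussainov, and A.~Pauly, ``Computability aspects of differential games in Euclidian spaces,'' arXiv:1903.00688.
\bibitem{LeRoux} S.~Le Roux, A.~Pauly, and J.-F. Raskin, ``Minkowski games,'' arXiv:1609.07048.
\bibitem{Niskanen} R.~Niskanen, I.~Potapov, and J.~Reichert, ``Undecidability of two-dimensional robot games,'' arXiv:1604.08779.
\bibitem{CardAsym} P.~Cardaliaguet, ``Differential games with asymmetric information,'' \emph{SIAM J. Control Optim.}, vol.~46, no.~3, pp. 816--838, 2007.
\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{CardTarget} P.~Cardaliaguet, ``A differential game with two players and one target,'' \emph{SIAM J. Control Optim.}, vol.~34, no.~4, pp. 1441--1460, 1996.
\bibitem{HU} J.~E. Hopcroft and J.~D. Ullman, \emph{Introduction to Automata Theory, Languages, and Computation}. Addison-Wesley, 1979.
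\bibitem{Blondel} V.~D. Blondel and V.~Canterini, ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory Comput. Syst.}, vol.~36, pp. 231--245, 2003.
\bibitem{Rote} G.~Rote, ``Probabilistic finite automaton emptiness is undecidable for a fixed automaton,'' arXiv:2412.05198.
\bibitem{Mat} Y.~V. Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{Grz} R.~Grz\k{a}\'slewicz, ``A universal convex set in Euclidean space,'' \emph{Colloq. Math.}, vol.~45, pp. 41--44, 1981.
\bibitem{DM} L.~van den Dries and C.~Miller, ``On the real exponential field with restricted analytic functions,'' \emph{Israel J. Math.}, vol.~85, pp. 19--56, 1994.
\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}
\end{document}
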